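\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\sgn}{sgn}

\title{The Approximation Threshold of Strongly Polynomial Algorithms\\ for Survivable Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized survivable network design problem we buy integer edge capacities of minimum cost so that every cut $S$ receives at least $f(S)$, where $f$ is a proper function with arbitrarily large values. Feldmann, K\"onemann, Pashkovich and Sanit\`a gave a $(2+\varepsilon)$-approximation that is strongly polynomial if \emph{rounding up} is added to the four arithmetic operations and comparison. We ask what this extra operation is worth.

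We show that without it the approximation threshold for instances with $t$ terminals is exactly $2-2/t$. This ratio is attained for pairwise requirements, it is attained up to any $\varepsilon>0$ for all proper functions, and no smaller ratio is possible, unconditionally. In contrast, a single rounding suffices to match any polynomial-time ratio up to $\varepsilon$. Our main tool is an integer version of the Frank--Tardos decomposition. It makes LP-relative approximation algorithms for integer programs with small matrix entries strongly polynomial, for arbitrary right-hand sides and with no loss in the ratio.
\end{abstract}

\section{Introduction}

Network design problems ask for the cheapest way to install capacity in a graph subject to connectivity demands. We are given an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c\in\Q^E_+$, and a function $f:2^V\to\N=\{0,1,\dots\}$. Writing $\delta(S)$ for the set of edges with exactly one end in $S$, we want to solve
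\begin{equation}\tag{IP}\label{ip}
\min\big\{c\cdot x \;:\; x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad x\in\N^E\big\}.
\end{equation}
The function $f$ is given by a value oracle and is \emph{proper}: $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$. The best known examples are the \emph{pairwise requirements} $f_r(S)=\max_{v\in S,w\notin S}r(v,w)$. A vertex $v$ is a \emph{terminal} if $f(\{v\})>0$, and $t$ is the number of terminals. We assume that \eqref{ip} is feasible and that $f\not\equiv0$, so that $t\ge2$. The optima of \eqref{ip} and of its LP relaxation are denoted by $\opt(f)$ and $\lp(f)$.

For $0/1$-valued $f$, the primal-dual method finds a solution of cost at most $(2-2/t)\lp(f)$~\cite{AKR,GW}. For general $f$, Jain's iterative rounding algorithm~\cite{Jain} achieves $2\lp(f)$. Since the requirements can be huge, one would like a running time that does not depend on them. For pairwise requirements, Jain solves the linear programs with Tardos' algorithm~\cite{Tardos}. For all proper functions, Feldmann, K\"onemann, Pashkovich and Sanit\`a~\cite{FKPS} solve them approximately and obtain the ratio $2+\varepsilon$.

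Both algorithms have to round LP values that may be as large as the requirements. This step lies outside the following definition, which is the one given in~\cite{FKPS}. An \emph{arithmetic algorithm} handles rational numbers only through addition, subtraction, multiplication, exact division and comparison. It is \emph{strongly polynomial} if its number of operations, oracle calls included, is polynomial in the dimension of the instance, and all its numbers have length polynomial in that of the input. (For us the input length includes $\log\max f$, and polynomial dependence on an accuracy $1/\varepsilon$ is allowed.) The authors of~\cite{FKPS} accordingly state their approximation result with the proviso that $y\mapsto\lceil y\rceil$ be counted as a further operation.

We ask which ratios can be achieved without the proviso. It is not obvious that any constant can: the output must be integral, and no bounded number of arithmetic operations tells whether an integer is even. Our main result answers the question.

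\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For pairwise requirements, a solution of \eqref{ip} of cost at most $(2-2/t)\lp(f)$ can be found in strongly polynomial time. For every proper $f$ and $\varepsilon>0$, the same holds with the bound $(1+\varepsilon)(2-2/t)\lp(f)$.
\item[(b)] Let $t\ge3$. No arithmetic algorithm whose number of operations is bounded by a function of $G$ has a ratio below $2-2/t$ on instances with $t$ terminals. This holds already for a unit-cost cycle with the same requirement for all pairs, and for randomized algorithms that succeed with probability greater than $1/2$.
\end{itemize}
\end{theorem}

In particular, both the proviso and the $\varepsilon$ can be dropped from the result of~\cite{FKPS}.

\begin{crl}\label{crl:main}
\eqref{ip} has a strongly polynomial $2$-approximation for all proper functions. For pairwise requirements with arbitrary integer upper bounds on the variables, the best ratio of a strongly polynomial algorithm on $n\ge 3$ vertices is exactly $2-2/n$.
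\end{crl}

The number $2-2/t$ turns out to be the integrality gap of \eqref{ip}, and Theorem~\ref{thm:main} is an instance of a general principle. Consider a family of integer programs
\begin{equation}\tag{$\mathrm{IP}_2$}\label{gen}
\min\{c\cdot x \;:\; Ax\ge Bb,\ x\in\N^m\}.
\end{equation}
An instance consists of a binary string $\sigma$, such as a graph, that determines the integer matrices $A$ and $B$, together with vectors $b\in\N^d$ and $c\in\Q^m_+$. Its dimension is $|\sigma|$, and its integer and fractional optima are $\opt(b,c)$ and $\lp(b,c)$. The family is \emph{combinatorial} if $m$, $d$ and the length of each entry of $A$ and $B$ are bounded by a polynomial in $|\sigma|$. The number of rows and the signs of the entries are arbitrary.

Let $\alpha=\alpha(\sigma)\ge1$ be a rational of polynomial length. An \emph{LP-relative $\alpha$-approximation} is an ordinary polynomial-time algorithm that, whenever the relaxation is feasible, returns a solution $z$ of \eqref{gen} with $c\cdot z\le\alpha\lp(b,c)$. We also require the length of $z$ to be bounded by a polynomial in $|\sigma|$ and the length of $b$. In network design this is no restriction, since entries of $z$ can be truncated at the largest requirement.

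\begin{theorem}\label{thm:general}
\leavevmode
\begin{itemize}
\item[(a)] If a combinatorial family has an LP-relative $\alpha$-approximation, then a solution of cost at most $\alpha\lp(b,c)$ can be found in strongly polynomial time whenever the relaxation is feasible.
\item[(b)] Let $(\sigma,b,c)$ be a feasible instance of \eqref{gen}. Suppose that an arithmetic algorithm, using a number of operations and coin flips bounded independently of $N$, finds an $\alpha$-approximate solution of $(\sigma,Nb,c)$ with probability greater than $1/2$ for every integer $N\ge1$. Then $\opt(b,c)\le\alpha\lp(b,c)$.
\end{itemize}
\end{theorem}

The lower bound concerns the set of operations, not the running time of Turing machines. Our last result shows that one rounding in the entire computation removes the obstacle.

\begin{theorem}\label{thm:one}
Let $\alpha\ge1$ be a rational constant. Suppose that \eqref{ip} has a polynomial-time $\alpha$-approximation for a class of proper functions that is closed under $f\mapsto\min\{f,T\}$ for positive integers $T$. Then for every $\varepsilon>0$ this class has a $(1+\varepsilon)\alpha$-approximation that rounds one number and is otherwise strongly polynomial.
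\end{theorem}

This applies to all proper functions, to pairwise requirements, and to uniform requirements. The last class has a $5/3$-approximation, namely a minimum spanning tree for requirement $1$ and the improved tree heuristic of~\cite{GB} otherwise. There, one rounding lowers the best constant ratio from $2$ to at most $5/3+\varepsilon$.

\paragraph*{Further related work}

The closest ancestor of Theorem~\ref{thm:general}(a) is the preprocessing of Frank and Tardos~\cite{FT}, which removes the dependence of an algorithm on the \emph{costs}. They write a vector as a combination of short integer vectors. Their coefficients are fractional, so integer solutions for the pieces do not combine into an integer solution. The results of Tardos~\cite{Tardos} and of Dadush, V\'egh and Zambelli~\cite{DVZ} concern linear programs, where this difficulty does not arise.

Decompositions with integer coefficients are known to exist, by the integer Carath\'eodory theorem~\cite{CFS} or by unimodular covers and triangulations with short vectors~\cite{BG,BT}. The usual way to obtain one is to round the fractional coefficients down and repair the remainder (see, e.g.,~\cite{CKLPP}). Our contribution is to compute one in strongly polynomial time without rounding. Projecting and lifting lattice vectors, as we do in Lemma~\ref{lem:orthant}, is also a step in the construction of Bruns and Gubeladze~\cite{BG}.

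The hardness of parity for arithmetic algorithms goes back to Stockmeyer~\cite{Stock}; see~\cite{MST} for lower bounds in the presence of rounding. Hochbaum~\cite{Hoch} ruled out strongly polynomial algorithms for nonlinear allocation problems. Theorem~\ref{thm:general}(b) uses the classical observation that all large inputs follow the same computation path, and relates it to the integrality gap. We know of no earlier tight approximation threshold of this kind.

The bound $2-2/t$ for general requirements comes from a small change to the token argument of Nagarajan, Ravi and Singh~\cite{NRS}; we have not seen it stated before. Ratios below $2$ for Steiner forest~\cite{AGHJM} do not conflict with Theorem~\ref{thm:main}(b), which needs unbounded requirements.

\paragraph*{Organization}

Section~\ref{sec:rounding} gives an LP-relative $(2-2/t)$-approximation for pairwise requirements. Section~\ref{sec:decomp} develops the decomposition, and Section~\ref{sec:rhs} derives Theorem~\ref{thm:general}. Section~\ref{sec:proper} reduces proper functions to pairwise requirements, and Section~\ref{sec:one} proves Theorem~\ref{thm:one}. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{crl:main} are completed in Section~\ref{sec:end}.

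\section{Iterative rounding with a root}\label{sec:rounding}

In this section running times are polynomial in the ordinary sense, $f$ is given by pairwise requirements, and integer upper bounds on the variables are allowed unless stated otherwise.

Fix a \emph{root} $\rho\in V$. We show that Jain's algorithm need not lose anything on the edges at $\rho$. Put $c_\rho(e)=c(e)$ for $e\in\delta(\rho)$ and $c_\rho(e)=2c(e)$ for all other edges. For $z\in\N^E$ and $F\subseteq E$, consider the residual program
\begin{equation}\tag{$\mathrm{LP}_1$}\label{res}
\min\Big\{\sum_{e\in F}c_\rho(e)x(e)\;:\; x(\delta(S)\cap F)\ge f(S)-z(\delta(S))\ \ \forall S\subseteq V,\quad x\in[0,1]^F\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Iterative rounding with root $\rho$.}\label{alg:root}
\begin{algorithmic}[1]
\State let $x_0$ be an optimal solution of the relaxation of \eqref{ip} with costs $c_\rho$
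\State $z\gets\lfloor x_0\rfloor$, \ $F\gets\{e: x_0(e)\notin\Z\}$
\While{$F\ne\emptyset$}
\State find an optimal extreme point $x$ of \eqref{res}
\State choose $e\in F$ with $x(e)\in\{0,1\}$, or with $e\notin\delta(\rho)$ and $x(e)\ge1/2$\label{st:choose}
\State $z(e)\gets z(e)+\lceil x(e)\rceil$, \ $F\gets F\setminus\{e\}$
\EndWhile
\State \Return $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:token}
The edge required in step~\ref{st:choose} of Algorithm~\ref{alg:root} always exists.
\end{lemma}

\begin{proof}
Suppose that $0<x(e)<1$ for all $e\in F$ and that $x(e)<1/2$ outside $\delta(\rho)$. In this proof all edge sets are subsets of $F$, and $\chi$ denotes the incidence vector. The right-hand side of \eqref{res} is an integer-valued skew-supermodular function. By Jain's uncrossing lemma~\cite{Jain}, there is a laminar family $\mathcal L$ of $|F|$ tight sets whose vectors $\chi(\delta(S))$ are linearly independent. The right-hand side is also symmetric. So we may replace each set that contains $\rho$ by its complement. The family stays laminar, and now no member contains $\rho$.

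For $S\in\mathcal L$ with children $C_1,\dots,C_k$, let $S^\circ=S\setminus\bigcup_iC_i$. Let $E_1(S)$ consist of the edges between $S^\circ$ and $V\setminus S$, let $E_2(S)$ consist of those between $S^\circ$ and a child, and let $E_3(S)$ consist of those between two different children. Then
\begin{equation}\label{eq:diff}
\chi(\delta(S))-\sum_i\chi(\delta(C_i))=\chi(E_1(S))-\chi(E_2(S))-2\chi(E_3(S)).
\end{equation}
Following~\cite{NRS}, define
\[
\tau(S)=\sum_{e\in E_1(S)}x(e)+\sum_{e\in E_2(S)}(1-x(e))+\sum_{e\in E_3(S)}(1-2x(e)).
\]
By \eqref{eq:diff} and tightness, $\tau(S)$ is an integer. By linear independence it has at least one term. Every term is positive, since no edge at $\rho$ lies in $E_3(S)$. Hence $\sum_{S\in\mathcal L}\tau(S)\ge|F|$.

Now consider the contribution of one edge $e$ to this sum. The sets $S^\circ$ are disjoint, so each end of $e$ accounts for at most one term $x(e)$. Also, $e\in E_2(S)\cup E_3(S)$ only if $S$ is the smallest member containing both ends. There are three cases.
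\begin{itemize}
\item If $e\in E_3(S)$ for some $S$, it contributes at most $2x(e)+(1-2x(e))=1$.
\item If $e\in E_2(S)$ for some $S$, its end in $S^\circ$ accounts for no term $x(e)$, so it contributes at most $x(e)+(1-x(e))=1$.
\item Otherwise it contributes at most $2x(e)<1$ if $e\notin\delta(\rho)$, and at most $x(e)<1$ if $e\in\delta(\rho)$.
\end{itemize}
Some edge leaves a maximal member of $\mathcal L$, and this edge falls under the last case. Thus $\sum_S\tau(S)<|F|$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gap}
If the relaxation is feasible, an integer solution of cost at most $(2-2/n)\lp(f)$ can be found in polynomial time. If there are no upper bounds and all terminals lie in a set $R$ with $|R|\ge2$, the factor can be lowered to $2-2/|R|$.
\end{lemma}

\begin{proof}
The linear programs in Algorithm~\ref{alg:root} can be solved in polynomial time~\cite{Jain}. Consider $c\cdot z$ plus the optimum of \eqref{res}. Initially $x_0-\lfloor x_0\rfloor$ is feasible for \eqref{res}, so this quantity is at most $c_\rho\cdot x_0$. It never increases, because $c(e)\lceil x(e)\rceil\le c_\rho(e)x(e)$ for the chosen edge, and the rest of $x$ is feasible for the next program. So the output is feasible and costs at most $c_\rho\cdot x_0$. It respects the upper bounds since $z\le\lceil x_0\rceil$.

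Let $x^*$ be an optimal fractional solution for $c$. Then $c_\rho\cdot x_0\le c_\rho\cdot x^*$, and $\sum_{\rho\in V}c_\rho\cdot x^*=(2n-2)\lp(f)$. Trying all roots proves the first statement.

For the second, let $H$ be the graph on $R$ in which two vertices are adjacent if they are connected in $G$, at cost equal to their distance. Replacing edges by shortest paths turns a solution in $H$ into a solution in $G$ of the same cost. It therefore suffices to show that the fractional optimum in $H$ is at most $\lp(f)$.

This is the splitting-off argument of Goemans and Bertsimas~\cite{GB}. Choose an integer $Q\ge1$ such that all entries of $Qx^*$ are even integers. View $Qx^*$ as a multigraph, and price each edge at the distance between its ends. By a theorem of Lov\'asz~\cite{Lovasz}, in a multigraph with even degrees every non-isolated vertex $s$ has two edges $sv,sw$ whose replacement by $vw$ (discarded if it is a loop) preserves the edge-connectivity between all pairs of vertices other than $s$. Such a step does not increase the price. Isolate the vertices outside $R$ one after another in this way, and divide by $Q$.
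\end{proof}

\section{Integer decomposition}\label{sec:decomp}

From now on all algorithms are arithmetic. We call an integer \emph{short} if its binary length is bounded by a polynomial in the dimension. In this section, that means a polynomial in $d$ and $\log N$. Vectors, matrices and fractions made of short integers are also called short.

\begin{rem}\label{rem:short}
If a rational $y$ satisfies $|y|\le2^L$, then bisection finds $\lfloor y\rfloor$ and its binary digits with $O(L)$ operations. Consequently, any polynomial-time algorithm can be run on short input in strongly polynomial time.
\end{rem}

Say that $v$ \emph{$N$-conforms} to $w\in\Q^d$ if
\[
a\cdot w\ge0\quad\Longrightarrow\quad a\cdot v\ge0\qquad\text{for all }a\in\Z^d\text{ with }\|a\|_1\le N.
\]
The vectors that $N$-conform to $w$ form a convex cone.

\begin{theorem}\label{thm:decomp}
Given $b\in\Z^d$ and an integer $N\ge1$, one can compute $g_1,\dots,g_\ell\in\N$ and short vectors $v_1,\dots,v_\ell\in\Z^d$, with $\ell\le2d$, such that
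\[
b=\sum_{j=1}^{\ell} g_jv_j\qquad\text{and every $v_j$ $N$-conforms to $b$.}
\]
The number of operations is polynomial in $d$ and $\log N$, and all numbers have length polynomial in that of the input.
\end{theorem}

The proof has three steps. We first place $b$ in a simplicial cone spanned by short conforming vectors. We then decompose integer vectors that lie well inside a cone. Finally we treat vectors near the boundary, one scale at a time.

The first step is the decomposition of Frank and Tardos in conic form. We include the proof to make clear that it rounds no large number.

\begin{lemma}[essentially \cite{FT}]\label{lem:ft}
Given $w\in\Q^d\setminus\{0\}$ and $N\ge1$, one can compute, within the bounds of Theorem~\ref{thm:decomp}, linearly independent short vectors $s_1,\dots,s_k\in\Z^d$ and rationals $\mu_i\ge0$ such that $w=\sum_i\mu_is_i$ and every $s_i$ $N$-conforms to $w$. Moreover, $\sgn(a\cdot s_k)=\sgn(a\cdot w)$ for all $a\in\Z^d$ with $\|a\|_1\le N$.
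\end{lemma}

\begin{proof}
Given $y\in\Q^d$ and a rational $0<\zeta<1$, the algorithm of Lenstra, Lenstra and Lov\'asz~\cite{LLL} finds in polynomial time $u\in\Z^d$ and an integer $1\le p\le2^{d(d+1)/4}\zeta^{-d}$ with $\|py-u\|_\infty\le\zeta$. Put $M=N+1$ and $P=2^{d^2}(2M)^d$. If $\|y\|_\infty\le1$, Remark~\ref{rem:short} lets us round the entries of $y$ to multiples of $1/(2MP)$ and run this algorithm with $\zeta=1/(2M)$. We obtain $p\le P$ and $u$ with $\|py-u\|_\infty\le1/M$.

Let $w_1=w$. As long as $w_i\ne0$, compute such $p_i,u_i$ for $y_i=w_i/\|w_i\|_\infty$, and set
\[
\lambda_i=\|w_i\|_\infty/p_i,\qquad w_{i+1}=w_i-\lambda_iu_i .
\]
Wherever $y_i$ is $0$ or $\pm1$, the vector $u_i$ equals $p_iy_i$. So the supports of the $w_i$ strictly decrease, the process stops after $k\le d$ steps, and the $u_i$ are linearly independent. Furthermore, $\|u_i\|_\infty=p_i$ and $\lambda_{i+1}p_{i+1}=\|w_{i+1}\|_\infty\le\lambda_i/M$ for $i<k$. Each step multiplies the common denominator by at most $P$, so lengths stay polynomial.

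Define $s_1=u_1$ and $s_i=Mp_is_{i-1}+u_i$. These vectors are short and linearly independent. We have $w=\sum_i\mu_is_i$, where $\mu_k=\lambda_k>0$ and $\mu_i=\lambda_i-Mp_{i+1}\lambda_{i+1}\ge0$ for $i<k$.

Let $a$ be integral with $\|a\|_1\le N$. Then $|a\cdot u_i|<Mp_i$. So if the integer $a\cdot s_{i-1}$ is nonzero, $a\cdot s_i$ has the same sign. The sequence $a\cdot s_1,\dots,a\cdot s_k$ thus consists of zeros followed by numbers of one sign. Since $\mu_k>0$, both claims follow.
\end{proof}

For the second step, we would like to divide a vector $a$ by an integer that is only moderately smaller than $\|a\|_\infty$. We look for one with a truncated Euclidean algorithm. If the search fails, then $a$ is very close to an integer multiple of a short vector, which serves us equally well.

\begin{algorithm}[ht]
\caption{Truncated Euclidean algorithm for $a\in\Z^k\setminus\{0\}$ and an integer $K\ge2$.}\label{alg:euclid}
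\begin{algorithmic}[1]
\State $g\gets\|a\|_\infty$
\Loop
\State write $a=gq+s$ with $q,s\in\Z^k$ and $\|s\|_\infty\le g/2$\label{st:div}
\If{$g\le\|a\|_\infty/K$ or $\|s\|_1\le g/K$} \Return $(g,q,s)$
\EndIf
\State $g\gets\|s\|_\infty$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:euclid}
Given $a\in\Z^k\setminus\{0\}$ and an integer $K\ge2$, one can write $a=\sum_jg_ja_j$ with at most $k+1$ terms, where $g_j\in\N$, $a_j\in\Z^k$ and $\|a_j\|_\infty\le2kK^3$, so that each $a_j$ has a positive multiple within $\ell_\infty$-distance $\|a\|_\infty/K$ of $a$. The number of operations is polynomial in $k$ and $\log K$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:euclid}. In an iteration that does not return,
\[
\frac g2\ \ge\ \|s\|_\infty\ >\ \frac g{kK}\ >\ \frac{\|a\|_\infty}{kK^2}.
\]
So there are $O(\log K)$ iterations, and $g$ is always a positive integer with $\|a\|_\infty/(kK^2)\le g\le\|a\|_\infty$. In particular $\|q\|_\infty\le kK^2$, and step~\ref{st:div} can be carried out by Remark~\ref{rem:short}. Let $e_1,\dots,e_k$ be the unit vectors.

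Suppose first that the algorithm returns with $g\le\|a\|_\infty/K$. We use the standard triangulation of a cube. Let $0=\theta_0<\theta_1<\dots<\theta_h=g$ be the distinct numbers among $0,|s(1)|,\dots,|s(k)|,g$. For $1\le j\le h$ put
\[
g_j=\theta_j-\theta_{j-1},\qquad a_j=q+\sum_{i:\,|s(i)|\ge\theta_j}\sgn(s(i))\,e_i .
\]
Then $\sum_jg_ja_j=gq+s=a$, and $\|ga_j-a\|_\infty\le g\le\|a\|_\infty/K$.

Otherwise $K\|s\|_1\le g$, and we use the identity
\[
a=\big(g-K\|s\|_1\big)\,q+\sum_{i=1}^k|s(i)|\,\big(Kq+\sgn(s(i))\,e_i\big).
\]
Its coefficients lie in $\N$. The vector $gq$ and the vectors $(g/K)(Kq+\sgn(s(i))e_i)$ are all within distance $g/K\le\|a\|_\infty/K$ of $a$.
\end{proof}

In the third step we work in the coordinates of the simplicial cone, where the cone becomes an orthant.

\begin{lemma}\label{lem:orthant}
Let $k\le d$, let $D\ge1$ be a short integer, and let $\Lambda$ be a lattice with $D\Z^k\subseteq\Lambda\subseteq\Z^k$, given by a short basis. Within the bounds of Theorem~\ref{thm:decomp}, any $y\in\Lambda\cap\N^k$ can be written as a combination of at most $2k$ short vectors of $\Lambda\cap\N^k$ with coefficients in $\N$.
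\end{lemma}

\begin{proof}
We use that Hermite normal forms and integer solutions of linear equations are computable in polynomial time~\cite{KB}. We apply this only to short data.

Assume $y\neq0$. Let $J$ be the support of $y$, let $\eta$ be its smallest positive entry, and let $I=\{i\in J:y(i)\le D\eta\}$. Let $\Lambda_J$ consist of the vectors of $\Lambda$ that vanish outside $J$. The projection of $\Lambda_J$ onto the coordinates in $I$ contains $D\Z^I$. Its Hermite basis is therefore a nonsingular matrix $H$ with entries in $\{0,\dots,D\}$. The vector $a=H^{-1}y_I$ is integral, and Cramer's rule gives $\|a\|_\infty\le(kD)^k\eta$.

Apply Lemma~\ref{lem:euclid} to $a$ with $K=2(kD)^{k+1}$. This gives $y_I=\sum_jg_jHa_j$ with at most $|I|+1$ terms. A positive multiple of each $Ha_j$ is within distance $kD\|a\|_\infty/K\le\eta/2$ of $y_I$. Hence all entries of $Ha_j$ are positive integers. Looking at a coordinate in which $y$ equals $\eta$, we conclude that
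\begin{equation}\label{eq:sum}
\sum_jg_j\le\eta .
\end{equation}

Lift each $Ha_j$ to a vector $y_j\in\Lambda_J$. Adding multiples of $De_i$, we bring its entries in $J\setminus I$ into $\{0,\dots,D-1\}$. Then $y_j$ is short and non-negative. The remainder $y-\sum_jg_jy_j$ lies in $\Lambda$ and vanishes outside $J\setminus I$. It is non-negative by \eqref{eq:sum}, because $y(i)>D\eta$ for $i\in J\setminus I$.

Repeat with the remainder. The sets $I$ of different rounds are disjoint and nonempty, so there are at most $2k$ terms in total. Every round uses the same $\Lambda$, $D$ and $K$, and $y$ only decreases. The lengths of the numbers therefore do not accumulate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
For $b=0$ take the empty sum. Otherwise Lemma~\ref{lem:ft} gives $b=U\mu$, where $U$ has columns $s_1,\dots,s_k$ and $\mu\ge0$. Let $D$ be the absolute value of a nonzero $k\times k$ minor of $U$, and let
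\[
\Lambda=\{y\in\Z^k: Uy\in D\Z^d\}.
\]
This lattice contains $D\Z^k$, and a short basis can be computed by~\cite{KB}. The vector $D\mu$ is integral by Cramer's rule, and it lies in $\Lambda$ because $U(D\mu)=Db$. Lemma~\ref{lem:orthant} yields $D\mu=\sum_jg_jy_j$. The vectors $v_j=Uy_j/D$ are short and integral, and $b=\sum_jg_jv_j$. Each $v_j$ is a non-negative combination of the $s_i$, so it $N$-conforms to $b$.
\end{proof}

\section{Large right-hand sides}\label{sec:rhs}

We now prove Theorem~\ref{thm:general}. The algorithm decomposes $b$, solves each short piece, and adds up the answers. Nothing is lost because an optimal basis for $b$ remains feasible for every piece. This basis appears only in the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Include the constraints $x\ge0$ among the rows. Let $W\ge1$ be a short bound on the absolute values of the entries of $A$ and $B$, and let $\Delta=(m+1)!\,W^{m+1}$. Apply Theorem~\ref{thm:decomp} with $N=d\Delta$ to obtain $b=\sum_jg_jv_j$. Testing conformity against unit vectors shows that $v_j\in\N^d$.

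Let $x^*$ be an optimal vertex of the relaxation. Then $x^*=A_0^{-1}B_0b$, where $A_0$ consists of $m$ linearly independent rows of $A$, and $B_0$ consists of the corresponding rows of $B$. Put $D_0=|\det A_0|$ and $x_j=A_0^{-1}B_0v_j$. For each row $i$, the entries of
\[
a_i=D_0\big(A_iA_0^{-1}B_0-B_i\big)
\]
are, up to sign, determinants of order $m+1$ formed from entries of $A$ and $B$. So $a_i$ is integral and $\|a_i\|_1\le N$. Feasibility of $x^*$ means that $a_i\cdot b\ge0$. Hence $a_i\cdot v_j\ge0$, that is, $A_ix_j\ge B_iv_j$. We have shown that
\begin{equation}\label{eq:split}
x_j\text{ is a fractional solution for }v_j,\qquad\text{and}\qquad\sum_jg_jx_j=x^*.
\end{equation}

Next we shorten the costs. Let $\alpha'$ be the denominator of $\alpha$. The vector $D_0x_j$ is integral, with entries at most $\Delta\|v_j\|_1$. By assumption, the output $z$ of the given algorithm on right-hand side $v_j$ obeys a short bound that does not depend on the costs. So we can fix in advance a short $N'$ that bounds the $\ell_1$-norm of the integer vector $\alpha'D_0(\alpha x_j-z)$ for every $j$ and every such $z$. By the last part of Lemma~\ref{lem:ft}, we can compute a short $\bar c\in\N^m$ with $\sgn(a\cdot\bar c)=\sgn(a\cdot c)$ for all integer $a$ with $\|a\|_1\le N'$. If $c=0$, take $\bar c=0$.

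Run the given algorithm on each short instance $(\sigma,v_j,\bar c)$, using Remark~\ref{rem:short}, and call the result $z_j$. By \eqref{eq:split} we have $\bar c\cdot(\alpha x_j-z_j)\ge0$. The choice of $\bar c$ then gives $c\cdot(\alpha x_j-z_j)\ge0$. Return $z=\sum_jg_jz_j$. This vector is integral, it satisfies $Az\ge Bb$, and
\[
c\cdot z\le\alpha\sum_jg_j\,c\cdot x_j=\alpha\lp(b,c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $x^*$ be an optimal vertex for $(b,c)$, with common denominator $Q$, and let $z^\circ$ be an integer solution. If $N=qQ+s$ with $0\le s<Q$, then $qQx^*+sz^\circ$ is an integer solution for $Nb$. Hence $\opt(Nb,c)\le N\lp(b,c)+C$ for a constant $C$.

Since the success probability exceeds $1/2$, for every $N$ some sequence of coin flips succeeds on both $N$ and $N+1$. There are finitely many sequences, so one of them does this for all $N$ in an infinite set $\mathcal N$. Fix that sequence.

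A rational function of $N$ has constant sign for large $N$. By induction over the boundedly many steps, the algorithm therefore takes the same branches for all large $N$, and each number it computes is a fixed rational function of $N$. Let $z(N)$ be its output. The entries of
\[
z(N),\qquad Az(N)-NBb,\qquad \alpha\big(N\lp(b,c)+C\big)-c\cdot z(N)
\]
are rational functions that are non-negative for large $N\in\mathcal N$. Each such function $\psi$ is eventually monotone, so it either converges or eventually increases. In both cases $\psi(N+1)-\psi(N)\ge-o(1)$.

For $N\in\mathcal N$, let $y_N=z(N+1)-z(N)$. The vectors $y_N$ and $Ay_N-Bb$ are integral, and their entries are at least $-o(1)$. So for large $N\in\mathcal N$ they are non-negative, and $y_N$ is an integer solution for $b$. The last of the functions above gives $c\cdot y_N\le\alpha\lp(b,c)+o(1)$. Letting $N\to\infty$ finishes the proof.
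\end{proof}

\begin{rem}
The proof uses only that the functions involved are eventually monotone. By Wilkie's theorem~\cite{Wilkie}, this holds for all functions of one variable definable in the real field with exponentiation. The lower bound thus persists if exact roots, exponentials and logarithms are allowed.
\end{rem}

\section{From proper functions to pairwise requirements}\label{sec:proper}

A proper function has exponentially many values, so Theorem~\ref{thm:general}(a) does not apply to it directly. A fractional solution allows us to replace it by pairwise requirements. The argument refines the Gomory--Hu separation routine of Gabow, Goemans and Williamson~\cite{GGW}, which is also the oracle used in~\cite{FKPS}.

\begin{lemma}\label{lem:pairwise}
Given a proper $f$ and a fractional solution $x$ for $f$, one can compute in strongly polynomial time integer requirements $r$ on the pairs of terminals such that $f\le f_r$ and $x$ is a fractional solution for $f_r$.
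\end{lemma}

\begin{proof}
With $n-1$ minimum cut computations, find a Gomory--Hu tree~\cite{GH} for the capacities $x$. This is a tree on $V$ in which each edge $e$ defines, by its removal, a minimum cut $S_e$ between its ends. For distinct terminals $v,w$, let $r(v,w)$ be the minimum of $f(S_e)$ over the tree path from $v$ to $w$. Any $S$ that separates $v$ from $w$ separates the ends of some edge $e$ of this path. Thus $x(\delta(S))\ge x(\delta(S_e))\ge f(S_e)\ge r(v,w)$, and $x$ is feasible for $f_r$.

Next, $f(S)$ depends only on the terminals in $S$. Indeed, if $v\notin S$ is not a terminal, then $f(S\cup\{v\})\le f(S)$. The same inequality for the complement of $S\cup\{v\}$, together with symmetry, gives the reverse.

Now let $f(S)=\varphi>0$, and delete all tree edges with $f(S_e)<\varphi$. The complement of a remaining component $C$ is a disjoint union of sides of deleted edges, so $f(C)<\varphi$. Therefore every union of components has value less than $\varphi$, and no such union contains the same terminals as $S$. It follows that some component contains terminals $v\in S$ and $w\notin S$. For these, $r(v,w)\ge\varphi$.
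\end{proof}

Theorem~1 of~\cite{FKPS} states that, for proper $f$, a fractional solution of cost at most $(1+\varepsilon)\lp(f)$ can be found in strongly polynomial time. That theorem involves no rounding. We need only the case in which no variable is fixed, and we may contract edges of cost zero beforehand, giving them capacity $\max_vf(\{v\})$. Combining it with Lemma~\ref{lem:pairwise} gives the following.

\begin{crl}\label{crl:pairwise}
Given a proper $f$ and $\varepsilon>0$, one can compute in strongly polynomial time integer requirements $r$ on the pairs of terminals with $f\le f_r$ and $\lp(f_r)\le(1+\varepsilon)\lp(f)$.
\end{crl}

\section{A single rounding}\label{sec:one}

To prove Theorem~\ref{thm:one}, we split $f$ into a small and a large part. The small part goes to the given algorithm. For the large part, a slightly scaled fractional solution can simply be rounded, and one operation will do this for all edges at once.

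For a positive integer $T$, let $f_T^-=\min\{f,T\}$. Let $f_T^+(S)=f(S)$ if $f(S)>T$, and $f_T^+(S)=0$ otherwise. Both functions arise from $f$ by a non-decreasing map that fixes $0$, so both are proper. Clearly $f\le f^-_T+f^+_T$.

\begin{lemma}\label{lem:threshold}
Let $k\ge2$ be an integer and $\mathcal T=\{(mk^2)^i:1\le i\le k\}$. Some $T\in\mathcal T$ satisfies
\[
\opt(f_T^-)+\lp(f_T^+)\le(1+5/k)\opt(f).
\]
\end{lemma}

\begin{proof}
Let $z^*$ be an optimal solution, of cost $\gamma$. The case $\gamma=0$ is trivial. For given $T$, call $e$ \emph{cheap} if $c(e)\le\gamma/(kmT)$, and \emph{expensive} if $c(e)>k\gamma/T$. The intervals $(\gamma/(kmT),\,k\gamma/T]$ for $T\in\mathcal T$ are disjoint. So for some $T$, the solution $z^*$ spends at most $\gamma/k$ on edges that are neither cheap nor expensive.

Giving capacity $T$ to the cheap edges and keeping $z^*$ on the others is feasible for $f_T^-$. The cheap edges then cost at most $\gamma/k$ in total.

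The expensive edges have total capacity at most $T/k$ in $z^*$, while positive values of $f_T^+$ exceed $T$. So deleting these edges and scaling the rest of $z^*$ by $k/(k-1)$ gives a fractional solution for $f_T^+$. The two solutions together cost at most
\[
\frac\gamma k+\frac k{k-1}\Big(\gamma+\frac\gamma k\Big)\le\Big(1+\frac5k\Big)\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:crt}
Given $X_1,\dots,X_h\in\N$, a short rational $\beta>0$ and a short integer $k\ge1$, one can compute $z_1,\dots,z_h\in\N$ with
\[
\beta X_i-1\le z_i\le(1+1/k)^2\beta X_i
\]
by an algorithm that rounds one number and is otherwise strongly polynomial.
\end{lemma}

\begin{proof}
Choose pairwise coprime short integers $p_i\ge k/\beta$, for instance powers of the first $h$ primes. Let $P=\prod_ip_i$ and $Y=\sum_iX_iP/p_i$. Rounding $Y/P$ gives the short integer $Y\bmod P$. We have $Y\equiv X_i(P/p_i)\pmod{p_i}$, and $P/p_i$ is invertible modulo $p_i$. So Remark~\ref{rem:short} yields every residue $X_i\bmod p_i$, and an exact division then yields $\lceil X_i/p_i\rceil$.

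If $X_i\le kp_i$, then $X_i$ is short and we take $z_i=\lfloor\beta X_i\rfloor$. Otherwise we take $z_i=\lceil X_i/p_i\rceil\cdot\lceil\beta p_i\rceil$. Both $X_i/p_i$ and the short number $\beta p_i$ are at least $k$, so each ceiling loses a factor of at most $1+1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $k\ge2$. For every $T\in\mathcal T$ we construct integer solutions $z_T^-$ for $f_T^-$ and $z_T^+$ for $f_T^+$. We return the cheapest of the sums $z_T^-+z_T^+$.

\emph{The small part.} The values of $f_T^-$ are short, and solutions for it can be truncated at $T$. By Lemma~\ref{lem:ft}, compute a short $\bar c\in\N^E$ such that $\bar c\cdot(\alpha z'-z)$ and $c\cdot(\alpha z'-z)$ have the same sign for all $z,z'\in\{0,\dots,T\}^E$. Run the given algorithm on $f_T^-$ with costs $\bar c$, and let $z_T^-$ be its truncated output. Taking for $z'$ a truncated optimal solution for $c$, we see that $c\cdot z_T^-\le\alpha\opt(f_T^-)$.

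\emph{The large part.} If $f^+_T$ has no terminals, take $z^+_T=0$. Otherwise Corollary~\ref{crl:pairwise} gives $r$ with $f_T^+\le f_r$ and $\lp(f_r)\le(1+1/k)\lp(f_T^+)$. Consider the combinatorial family with $b=r$ and constraints $x(\delta(S))\ge km\cdot r(v,w)$ for $v\in S$, $w\notin S$, where $k$ is written in unary in $\sigma$. It has an LP-relative $(1+1/k)$-approximation: scale an optimal fractional solution by $1+1/k$, round down, and truncate. Indeed, scaling gains at least $m$ on each cut with positive requirement, and rounding down loses at most $m$. By Theorem~\ref{thm:general}(a) we obtain, with no rounding operation, a vector $X_T\in\N^E$ such that $X_T/(km)$ is a fractional solution for $f_T^+$ of cost at most $(1+1/k)^2\lp(f_T^+)$.

Now apply Lemma~\ref{lem:crt} once, to the entries of all the vectors $X_T$ together, with $\beta=(1+1/k)/(km)$. Call the resulting vectors $z_T^+$. If $f_T^+(S)>0$, then $f_T^+(S)>T\ge km$, and so
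\[
z_T^+(\delta(S))\ge(1+1/k)f_T^+(S)-m\ge f_T^+(S).
\]
Moreover, $c\cdot z_T^+\le(1+1/k)^5\lp(f_T^+)$.

By Lemma~\ref{lem:threshold}, the output costs at most $\alpha(1+1/k)^5(1+5/k)\opt(f)$. A suitable $k=O(1+1/\varepsilon)$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

It remains to deduce Theorem~\ref{thm:main} and Corollary~\ref{crl:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\sigma$ encode $G$ and the terminal set $R$, and let $b$ list the requirements $r(v,w)$ for $v,w\in R$. The constraints $x(\delta(S))\ge r(v,w)$, for $v\in S$ and $w\notin S$, define a combinatorial family. Lemma~\ref{lem:gap}, followed by truncation at the largest requirement, is an LP-relative $(2-2/|R|)$-approximation for it. Theorem~\ref{thm:general}(a) gives the claim for pairwise requirements. For a general proper function, apply Corollary~\ref{crl:pairwise} first.

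(b) Take a cycle on $t$ vertices with unit costs and requirement $1$ for all pairs. The integer optimum is $t-1$, while capacity $1/2$ on every edge is a fractional solution. By Theorem~\ref{thm:general}(b), a ratio that holds for every uniform requirement $N$ on this cycle is at least $(t-1)/(t/2)=2-2/t$. Oracle access does not help, since the oracle returns only $0$ and $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:main}]
Theorem~\ref{thm:main}(a) with $\varepsilon=1/t$ gives the ratio $2-2/t^2<2$. For upper bounds $u$, let $b=(r,u)$ and add the rows $-x(e)\ge-u(e)$. The first part of Lemma~\ref{lem:gap} and Theorem~\ref{thm:general}(a) give the ratio $2-2/n$. Theorem~\ref{thm:general}(b), applied to the $n$-cycle with unit costs, requirements and bounds, shows that it cannot be improved.
\end{proof}

Applying Lemma~\ref{lem:pairwise} to an optimal fractional solution shows that the integrality gap of \eqref{ip}, over all proper functions with $t$ terminals, is exactly $2-2/t$. The factor $1+\varepsilon$ in Theorem~\ref{thm:main}(a), which we have not removed, enters only through the fractional solution handed to that lemma.

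Theorem~\ref{thm:general} also applies outside network design. Consider minimum-cost $b$-edge cover, with constraints $x(\delta(v))\ge b(v)$ for $v\in V$. The fractional edges of an extreme point form disjoint odd cycles and have fractional part $1/2$. Covering each such cycle of length $2k+1$ as cheaply as possible by $k+1$ of its edges gives an LP-relative $4/3$-approximation, and the triangle has gap $4/3$. So the best strongly polynomial ratio for this problem is exactly $4/3$, although it can be solved optimally in polynomial time.

We end with two questions. First, our algorithms run basis reduction and an LP solver on short numbers, and they are not meant to be fast. Can the ratio $2$ be reached without rounding by multiplicative weights and minimum cuts alone, in the spirit of~\cite{FKPS}? Second, can the $\varepsilon$ in Theorem~\ref{thm:one} be removed while keeping the number of roundings constant?

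\end{document}
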